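\documentclass[12pt,twoside]{amsart}

\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Optimality of the square among antipodal four-point codes]{Optimality of the square among antipodal four-point codes in Gaussian noise:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Balitskiy, Karasev, and Tsigler proved that, among antipodal four-point codes of given total energy, the square has the least error probability in Gaussian noise. We give a short self-contained proof, which also shows that the square is the only optimum. It consists of one pointwise inequality, a comparison of arcs on a circle, and the concavity of the error function. We also treat nearest point decoding in other radially symmetric noise, assuming that the density is non-increasing or that the two antipodal pairs are orthogonal.
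\end{abstract}

\maketitle

\section{Introduction}

Suppose that one of the equally likely vectors $v_1,\ldots,v_N\in\mathbb R^n$ is sent, a Gaussian noise is added to it, and the receiver outputs the code vector nearest to the result. In suitable units, and up to a factor depending only on $n$ and $N$, the answer is right with probability
\begin{equation}
\label{equation:functional}
P(v_1,\ldots,v_N)=\int_{\mathbb R^n}\max_i f(x-v_i)\,dx,\qquad f(x)=e^{-|x|^2}.
\end{equation}

For $N=n+1$ vectors of a given common length, the weak simplex conjecture says that the regular simplex maximizes $P$. This was shown for $n=3$ in~\cite{ls1966} and, recently, for all $n$ in~\cite{mulgund2026}; see also~\cite{jltw2026}. When only the total energy $\sum_i|v_i|^2$ is given, the most symmetric configuration may lose: in~\cite{stein1994} the regular simplex is beaten by a code that spends all its energy on a single pair $\pm v$.

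Balitskiy, Karasev, and Tsigler~\cite{bkt2017} studied \emph{antipodal} codes, which consist of such pairs. They observed that, by the \v{S}id\'ak inequality~\cite{sidak1967}, at most $n$ pairs of prescribed lengths are best placed orthogonally. For two pairs they went on to solve the problem with free lengths~\cite[Theorem~4.1]{bkt2017}. This is the theorem we reprove, with uniqueness added to the statement.

\begin{theorem}[Balitskiy--Karasev--Tsigler, 2017]
\label{theorem:square}
Let $n\ge 2$ and let $v_1,v_2\in\mathbb R^n$ vary with $|v_1|^2+|v_2|^2$ fixed. Then $P(\pm v_1,\pm v_2)$ is maximal if and only if $|v_1|=|v_2|$ and $v_1\cdot v_2=0$.
\end{theorem}

The four points form a parallelogram. The proof in~\cite{bkt2017}, the only earlier one we know of, first makes its diagonals perpendicular with the help of the \v{S}id\'ak inequality. To compare the resulting rhombi, it superimposes the translated Voronoi regions, extracts a hexagon, proves that the hexagon is inscribed in a circle, and differentiates its measure in a six-parameter family. We make the \emph{sides} perpendicular instead. This leaves rectangles, for which~\eqref{equation:functional} is a product of two one-dimensional integrals, so the whole analysis of rhombi becomes unnecessary.

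\begin{remark}
The tools are old, and all that we need is proved on the spot. Writing a code as $\pm u\pm w$ is usual in multiuser detection~\cite{verdu1998}. Slicing by concentric spheres is used in~\cite{ls1966} and~\cite[Section~2]{bkt2017}. Our comparison of arcs is an instance of the bathtub principle~\cite[Theorem~1.14]{ll2001} and a form of the elementary two-strip case of the \v{S}id\'ak inequality; see~\cite{fmp2014} for related planar arguments. The behavior of~\eqref{equation:functional} under general Minkowski sums is studied in~\cite[Section~5]{mourtada2023}.
\end{remark}

In Section~\ref{section:slicing} we show that a parallelogram is improved by straightening it to a rectangle. In Section~\ref{section:rectangles} we compare rectangles, which finishes the proof of Theorem~\ref{theorem:square}. Section~\ref{section:radial} is a supplement on the non-Gaussian densities mentioned in~\cite[Remark~4.2]{bkt2017}.

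\section{Slicing with concentric circles}
\label{section:slicing}

The code lies in a plane, and integration over the orthogonal complement of this plane only multiplies~\eqref{equation:functional} by $\pi^{(n-2)/2}$. So let $n=2$. Put $u=(v_1+v_2)/2$ and $w=(v_1-v_2)/2$. The code consists of the four points $\pm u\pm w$, and
\begin{equation}
\label{equation:sides}
\begin{gathered}
|v_1|^2+|v_2|^2=2|u|^2+2|w|^2,\\
|v_1|^2-|v_2|^2=4\,u\cdot w,\qquad v_1\cdot v_2=|u|^2-|w|^2.
\end{gathered}
\end{equation}
In particular, the energy does not depend on the angle between $u$ and $w$.

\begin{lemma}
\label{lemma:rectangle}
For $u,w\in\mathbb R^2$ of prescribed positive lengths, $P(\pm u\pm w)$ is maximal if and only if $u\perp w$.
\end{lemma}

\begin{proof}
Consider the even functions
$$
g(x)=\max\{f(x-u),f(x+u)\},\qquad h(x)=\min\{f(x-w),f(x+w)\}.
$$
The integrand of~\eqref{equation:functional} is $\max\{g(x-w),g(x+w)\}$. Writing this maximum as the sum minus the minimum, and using the symmetry $x\mapsto -x$, we get
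$$
P(\pm u\pm w)=2\int_{\mathbb R^2}g-2\int_{x\cdot u\ge0}\min\{g(x-w),g(x+w)\}\,dx.
$$
We have $g(y)\ge f(y-u)$, with equality when $y\cdot u\ge 0$. Hence the minimum under the integral is at least $h(x-u)$, with equality on the whole half-plane if $u\perp w$. Substitute $y=x-u$. Since $h$ is even,
$$
2\int_{x\cdot u\ge0}h(x-u)\,dx=\int_{y\cdot u\ge-|u|^2}h+\int_{y\cdot u\le|u|^2}h=\int_{\mathbb R^2}h+\int_{S_u}h,
$$
where $S_u$ is the strip $\{y:|y\cdot u|\le|u|^2\}$. Thus
\begin{equation}
\label{equation:strip}
P(\pm u\pm w)\le 2\int_{\mathbb R^2}g-\int_{\mathbb R^2}h-\int_{S_u}h,\quad\text{with equality if }u\perp w.
\end{equation}

Now keep $w$ fixed and rotate $u$. Only the last integral in~\eqref{equation:strip} changes, so it suffices to show that it is smallest exactly at the two positions $\pm u_0$ perpendicular to $w$. We check this on the circles $|y|=r$. A circle with $r\le|u|$ lies in all the strips. On a circle with $r>|u|$, the function
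$$
h(y)=e^{-r^2-|w|^2-2|y\cdot w|}
$$
strictly decreases in $|y\cdot w|$, and $S_{u_0}$ cuts out the two arcs
$$
|y\cdot w|\ge|w|\sqrt{r^2-|u|^2}.
$$
So $h$ is smaller on these arcs than anywhere else on the circle. Rotating the strip trades a part of the arcs for a set of the same length outside them, and this length is positive unless $u=\pm u_0$. Therefore, for $u\ne\pm u_0$, the integral of $h$ over the arcs becomes strictly larger. Integration in $r$ completes the proof.
\end{proof}

\section{Rectangular configurations}
\label{section:rectangles}

On the real line, the value of~\eqref{equation:functional} for the two points $\pm s$, $s\ge0$, is
$$
p(s)=\int_{\mathbb R}e^{-(|x|-s)^2}\,dx=2\int_{-s}^{+\infty}e^{-x^2}\,dx.
$$
Since $p'(s)=2e^{-s^2}$, the positive function $p$ is strictly increasing and concave on $[0,+\infty)$.

\begin{proof}[Proof of Theorem~\ref{theorem:square}]
Let $s=|u|$ and $t=|w|$; by~\eqref{equation:sides} the sum $s^2+t^2$ is fixed. If $u\cdot w=0$, which includes the cases $u=0$ and $w=0$, then in suitable coordinates the code is $\{\pm s\}\times\{\pm t\}$. The variables in~\eqref{equation:functional} separate, and $P=p(s)p(t)$. By Lemma~\ref{lemma:rectangle} and the properties of $p$, for all $u$ and $w$ we obtain
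\begin{align*}
P(\pm u\pm w)\le p(s)p(t)&\le\left(\frac{p(s)+p(t)}{2}\right)^2\\
&\le p\left(\frac{s+t}{2}\right)^2\le p\left(\sqrt{\frac{s^2+t^2}{2}}\right)^2.
\end{align*}
The last expression is a constant. Equality holds throughout precisely when $u\cdot w=0$ and $s=t$. By~\eqref{equation:sides} this means $|v_1|=|v_2|$ and $v_1\cdot v_2=0$.
\end{proof}

\section{Radially symmetric noise}
\label{section:radial}

Let the noise have an integrable density $\rho(|x|)\ge0$, and let the receiver still choose the nearest point. The functional~\eqref{equation:functional} is then replaced by
$$
P_\rho(v_1,\ldots,v_N)=\int_{\mathbb R^n}\rho\left(\min_i|x-v_i|\right)dx.
$$
It is remarked in~\cite[Remark~4.2]{bkt2017} that the optimality of the square carries over to radially symmetric densities. The planar argument there deals with orthogonal $v_1$ and $v_2$, which is case (b) below. Some restriction is indeed needed, see Remark~\ref{remark:annulus}.

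\begin{theorem}
\label{theorem:radial}
Let $n\ge2$ and assume that
\begin{itemize}
\item[(a)] $\rho$ is non-increasing, or
\item[(b)] $v_1\cdot v_2=0$.
\end{itemize}
Then $P_\rho(\pm v_1,\pm v_2)$ does not exceed the value of $P_\rho$ at the square centered at the origin with the same total energy.
\end{theorem}

\begin{proof}
Let $c^2=|v_1|^2+|v_2|^2$; we may assume $c>0$. Integrating out $n-2$ coordinates replaces $\rho(r)$ with $\int_{\mathbb R^{n-2}}\rho(\sqrt{r^2+|z|^2})\,dz$, which is non-increasing if $\rho$ is. So again let $n=2$.

(a) Apart from strictness, the proof of Lemma~\ref{lemma:rectangle} applies to $f(x)=\rho(|x|)$. Indeed, $g(y)=f(y-u)$ still holds for $y\cdot u\ge0$, and
$$
h(y)=\rho\left(\sqrt{|y|^2+|w|^2+2|y\cdot w|}\right)
$$
is non-increasing in $|y\cdot w|$ on every circle about the origin. Hence we may assume $u\cdot w=0$, that is, $|v_1|=|v_2|$. Every superlevel set of the integrand of $P_\rho$ is a union of four equal discs centered at $\pm v_1,\pm v_2$. These discs meet a circle about the origin in four equal arcs, whose length does not depend on the angle between $v_1$ and $v_2$. For $v_1\perp v_2$ the arcs either do not overlap or cover the circle, so their union is as long as possible. It remains to integrate over the circles and over the levels.

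(b) Here we borrow the translated Voronoi regions and the hexagon from~\cite{bkt2017}, but slice them instead of differentiating. Let $M(z)$ be the number of distinct code points $v$ such that $v+z$ lies in the closed Voronoi region of $v$. Then $P_\rho=\int\rho(|z|)M(z)\,dz$. If $v=\varepsilon u+\delta w$, with signs $\varepsilon$ and $\delta$, is counted, then comparison with $v-2\varepsilon u$ and $v-2\delta w$ gives $\varepsilon z\cdot u\ge-|u|^2$ and $\delta z\cdot w\ge-|w|^2$. For the square these two conditions are also sufficient. So, with $\alpha$ and $\beta$ denoting the indicator functions of $S_u$ and $S_w$,
\begin{equation}
\label{equation:count}
M\le(1+\alpha)(1+\beta)=\max\{2\alpha+2\beta,\ 1+\alpha+\beta\},
\end{equation}
with equality for the square. Both strips have width $c$, so the integrals of $\alpha$ and $\beta$ over a circle about the origin are the same as for the square. It is therefore enough to show that, on each such circle, one of the two expressions under the maximum bounds $M$ everywhere.

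Take $v_1=(a,0)$ and $v_2=(0,b)$ with $0\le a\le b$, and put $R=c^2/(2b)$. The strips are $|az_1\pm bz_2|\le c^2/2$. If $|z|\le R$, then
$$
\bigl|a|z_1|-b|z_2|\bigr|\le b|z|\le c^2/2,
$$
so $z$ lies in at least one strip, and~\eqref{equation:count} gives $M\le2\alpha+2\beta$.

If $M(z)=4$, then $a>0$, the point $z$ lies in both strips, and comparison of $v_1$ with $-v_1$ gives $|z_1|\le a$. These inequalities describe the convex hull of the points $(0,\pm R)$ and $\left(\pm a,\pm\frac{b^2-a^2}{2b}\right)$, all of which have norm $R$. Hence for $|z|>R$ we have $M\le3$, and~\eqref{equation:count} gives $M\le1+\alpha+\beta$.
\end{proof}

\begin{remark}
\label{remark:annulus}
If neither (a) nor (b) holds, the square may lose. Let the noise be uniform on the unit circle in the plane. The rectangle $(\pm1,\pm1/\sqrt2)$ has error probability $1/4$, while the square $(\pm\sqrt3/2,\pm\sqrt3/2)$ of the same energy has error probability $1/6+1/6=1/3$. Both probabilities are continuous in the radius of the circle, so the rectangle also wins for the uniform density on a thin annulus.
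\end{remark}

\end{document}
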